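# Near-Optimal Transmission Scheduling for Arbitrarily Many Priority Queues in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider a transmitter that serves $N$ priority queues over a Markov channel and minimizes energy plus weighted delay. Dynamic programming for this problem has complexity exponential in $N$, and we show that the queue-by-queue decomposition proposed to avoid this complexity is not optimal. We then give an algorithm that runs in polynomial time for every fixed $\varepsilon>0$. For any number of queues, any weights and any convex energy function, its cost is at most $1+\varepsilon$ times the optimal cost of carrying $1+\varepsilon$ times the traffic. For energy functions of polynomial growth, it is within a factor $1+\varepsilon$ of the optimal causal policy on the same traffic. The algorithm interpolates the post-decision state-value function on a sparse grid that does not depend on the channel or traffic statistics. A randomized tracking argument shows that the interpolation error does not accumulate over time.

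## I. INTRODUCTION

A wireless link usually carries packets of unequal urgency over a channel whose quality keeps changing. Waiting for a good channel saves energy, but the price of waiting depends on which packets are queued. The best transmission rate is therefore a function of the backlogs of all the priority classes. This paper asks whether a nearly optimal rate can be computed without enumerating these backlogs.

The single-queue problem is well understood. Its energy-delay trade-off is characterized in [2], and the structure of its optimal policies in [3][4]. Online learning of the post-decision state-value function is developed in [5]. Fu and van der Schaar [1] reduce the storage needed for this function by a piece-wise linear approximation. Approximation schemes for convex dynamic programs with a scalar state are given in [6][7].

For $N$ queues, it is observed in [1] that a grid with $m$ points per queue has $m^N$ points. The known bounds for general approximation schemes and cutting-plane methods are also exponential in the dimension [8]-[10]. As a remedy, [1, Theorem 7] states that prioritized queues can be optimized one at a time. We show in Section II that this statement fails for two queues.

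Other methods avoid the exponential cost but give different guarantees. Stability-based control [11] approaches the minimum energy as the delay grows. Heavy-traffic analysis of multi-class queues, such as [12], gives asymptotic optimality. Speed scaling [13] is $(2+\varepsilon)$-competitive for arbitrary weights, but on a static channel. The simulation method of [14] handles packing problems with general correlations, with an additive error proportional to the horizon. The approximation scheme for weighted flow time in [15] assumes that all arrivals are known in advance.

In this paper, we prove that the multi-queue problem has a polynomial-time approximation scheme. For arbitrary convex energy functions, including peak-rate limits and outages, the benchmark carries an arbitrarily small amount of extra traffic, in the manner of [16][17]. For energy functions of polynomial growth, no extra traffic is needed. The error is multiplicative, and no mixing or load condition is imposed. To our knowledge, no such scheme was known for an unbounded number of classes. Table 1 summarizes the comparison.

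The main step is to construct a set of only $\mathrm{poly}(A,T)\cdot(2/\varepsilon)^{O(L)}$ sample points that suffices for $L$ classes, horizon $T$ and at most $A$ arrivals per slot. The base of the exponential depends on neither the backlog nor the horizon. We then reduce any instance to instances with $L=O_\varepsilon(\log T)$.

Several ingredients are borrowed. Post-decision states and piece-wise linear value functions come from [1][5]. Upper bounds by convex interpolation appear in [18], and their link with unbiased random rounding in [19]. Our rounding is inspired by Morris's approximate counter [20], and our bound on the total number of digits by sparse grids [21]. The reduction of the range of weights is a form of shifting [22], and a reduction with the same purpose appears in [23]. The new elements are the grid adapted to the priority order and the tracking lemma of Section IV.

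Table 1. Guarantees and complexity of representative methods

| Method | Queues | Guarantee | Complexity |
|---|---|---|---|
| Scalar approximation [1][6][7] | One | Arbitrary accuracy | Polynomial |
| Grids and cutting planes [8]-[10] | Any number | Arbitrary accuracy | Exponential in $N$ |
| Stability-based control [11] | Any number | Minimum energy at large delay | Polynomial |
| Speed scaling [13] | Any number | Factor $2+\varepsilon$, static channel | Polynomial |
| Priority decomposition [1] | Any number | Not optimal | Polynomial |
| This paper | Any number | Factor $1+\varepsilon$, as described above | Polynomial for fixed $\varepsilon$ |

Section II formulates the problem. Section III presents the dynamic program on the sparse grid, and Section IV bounds its error. Section V proves the main theorem. Section VI gives extensions, and Section VII concludes. The longer proofs are in the Appendix.

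## II. FORMULATING PRIORITIZED TRANSMISSION SCHEDULING AS AN MDP

### A. System model

Time is slotted, with $t=0,\dots,T-1$. The channel state $h_t$ is a finite-state Markov chain. In slot $t$, class $i\in\{1,\dots,N\}$ receives $a_{i,t}$ packets of unit size, and the total number of arrivals is at most $A$. Given the entire past, the law of $h_t$ depends only on $h_{t-1}$. Given $h_t$ and the past, the $a_{i,t}$ are independent, with laws that depend only on $i$ and $h_t$. Correlated Markov traffic is included by making the traffic state part of $h_t$.

The queues start empty and do not overflow. After observing $h_t$ and $a_t$, the transmitter chooses a real vector $y_t$:
$$x_t=z_{t-1}+a_t,\qquad 0\le y_t\le x_t,\qquad z_t=x_t-y_t,\qquad z_{-1}=0.$$
Here $z_t$ is the post-decision backlog. We write $|y|=\sum_i y_i$. Policies are causal and may be randomized.

*Assumption 1*: The holding costs satisfy $w_1\ge\dots\ge w_N>0$. We put $W=w_1/w_N$.

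*Assumption 2*: The energy cost $c(h,\cdot)$ is finite, convex and non-decreasing, with $c(h,0)=0$.

With a discount factor $\alpha\in(0,1]$, the cost of a policy is
$$C(\pi)=E\sum_{t<T}\alpha^t\big[c(h_t,|y_t|)+w\cdot z_t\big].\tag{1}$$
The Lagrange multiplier on energy is absorbed in $c$. If every packet has size $\kappa$, the optimal cost is
$$C^*(\kappa)=\inf_\pi E\sum_{t<T}\alpha^t\big[c(h_t,\kappa|y_t|)+\kappa\,w\cdot z_t\big].\tag{2}$$
This is non-decreasing in $\kappa$, and we write $C^*=C^*(1)$.

A peak-rate limit or an outage is represented by a final segment of $c$ with slope at least $w_1T$. Data sent on that segment can instead be withheld for good at no greater cost.

For complexity statements, the data are rational and $c(h,\cdot)$ is piece-wise linear. Other functions are treated in Appendix E. The input length $n$ counts $A$ and $T$ in unary, as does the size of the single-queue table. All other numbers are in binary. Logarithms are to base 2.

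### B. Coupling between the priority queues

In [1, Theorem 7(i)], the highest-priority queue is scheduled by solving its own single-queue problem. We test this rule in the utility formulation of [1]. Take a static channel, no new arrivals, and the objective
$$\max\ \sum_{t\ge0}2^{-t}\big[10y_{1,t}+8y_{2,t}-(y_{1,t}+y_{2,t})^2\big].$$
Summation by parts turns this into the infinite-horizon version of (1) with $w=(5,4)$.

With initial backlog $(4,0)$, the optimality conditions hold for $y_1=(3,1,0,\dots)$, with multiplier 4 on the backlog constraint. With initial backlog $(4,5)$, they hold for
$$y_1=(4,0,0,\dots),\qquad y_2=(0,3,2,0,\dots),$$
with multipliers 2 and 1. The total rates are unique by strict concavity. In the second case, the marginal utility of class 2 in slot 0 is $0<1$, so no optimal solution serves class 2 in that slot.

Hence queue 1 sends 3 packets in the first case and 4 in the second. Its optimal decision depends on the lower-priority backlog, so the queues have to be planned jointly.

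## III. POST-DECISION STATE BASED DYNAMIC PROGRAMMING ON A SPARSE GRID

In this section and the next, the number of classes is denoted by $L$. We fix $0<\rho\le1/2$ and put $\eta=1/\lceil T/\rho\rceil$.

### A. Choosing the sample points

For $v\in\mathbb R_+^L$, define its *envelope* by
$$\tilde v_i=\sum_{k\le i}2^{k-i}v_k .$$
Then
$$v_i\le\tilde v_i\le|v|,\qquad \tilde v_{i+1}\ge\tilde v_i/2,\qquad |\tilde v|\le2|v|,\qquad w\cdot\tilde v\le2\,w\cdot v.\tag{3}$$
The last inequality uses the priority order. It allows us to represent $z_i$ with an error proportional to $\tilde z_i$ rather than to $z_i$. Since the envelope cannot fall quickly, its binary exponents have a short joint description.

**Definition (Sparse grid)**: Let
$$j_-=\lfloor\log\eta\rfloor-L,\qquad j_+=\lceil\log(2AT)\rceil,\qquad D=\big\lceil3L\log(16/\rho)+\log(T/\rho)\big\rceil .$$
The set $\mathcal Z$ consists of the vectors with coordinates $z_i=k_i2^{j_i-d_i}$, where the integers $j_i,d_i,k_i$ satisfy
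$$j_-\le j_i\le j_+,\quad j_{i+1}\ge j_i-1,\quad d_i\ge0,\quad \sum_i d_i\le D,\quad 0\le k_i<2^{d_i}.\tag{4}$$

Thus the coordinates are floating-point numbers that share a budget of $D$ digits. Note that $0\in\mathcal Z$.

We also round the arrivals, so that expectations have few terms. Let $[x]$ be the largest integer power of 2 not exceeding $x$, with $[0]=0$. Put $g_0=0$ and
$$g_i=\max\{g_{i-1}/2,\ [\rho a_i/2]\},\qquad \hat a_i=g_i\lceil a_i/g_i\rceil,$$
where $\hat a_i=0$ if $a_i=0$. Induction gives $g_i\le\rho\tilde a_i/2$, and so
$$a\le\hat a\le a+\rho\tilde a/2.\tag{5}$$

**Lemma 1**: We have $|\mathcal Z|\le64AT^4\rho^{-3}(32/\rho)^{6L}$. The vector $\hat a$ takes at most $A(2/\rho)^{O(L)}$ values, and its law given $h$ can be computed in time $n^{O(1)}(2/\rho)^{O(L)}$.

Proof: See Appendix A.

### B. Interpolating the post-decision state-value function

Set $J_T=0$. For $t=T-1,\dots,0$, define
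$$V_t(x,h)=w\cdot x+\alpha E\big[J_{t+1}(x+\hat a_{t+1},h_{t+1})\mid h_t=h\big],\tag{6}$$
$$\hat V_t(x,h)=\min_{\nu,\ e\ge0}\Big\{\sum_{z\in\mathcal Z}\nu_zV_t(z,h)+(T-t)\,w\cdot e\ :\ \sum_{z\in\mathcal Z}\nu_zz+e\ge x\Big\},\tag{7}$$
$$J_t(x,h)=\min_{0\le y\le x}\big\{c(h,|y|)+\hat V_t(x-y,h)\big\}.\tag{8}$$
In (7), $\nu$ ranges over the probability distributions on $\mathcal Z$. The vector $e$ is backlog that is charged as if it were never sent. Only the values of $V_t$ on $\mathcal Z$ are stored, and each evaluation of $J_t$ is one linear program.

Algorithm 1: Scheduling with sparse-grid interpolation

---
**For** $t=T-1,\dots,0$: compute $V_t(z,h)$ from (6) for all $z\in\mathcal Z$ and all $h$.

**In slot** $t$: observe $(x_t,h_t)$ and transmit a minimizer of (8).

---

**Lemma 2**: The functions $V_t,\hat V_t,J_t$ are convex and non-decreasing in $x$, and $V_t\le\hat V_t$. The policy $\hat\pi$ of Algorithm 1 satisfies $C(\hat\pi)\le EJ_0(\hat a_0,h_0)$.

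Proof: By (7), $\hat V_t$ is convex and non-decreasing, and it grows by at most $(T-t)w\cdot e$ when $x$ grows by $e\ge0$. Also $\hat V_t(x,h)=\hat V_t(x^+,h)$, so the constraint $y\le x$ in (8) can be dropped. Hence $J_t$ has the same three properties. So does $V_t$, by (6). Applying these properties of $V_t$ to a feasible pair $(\nu,e)$ gives $V_t\le\hat V_t$.

Since $a\le\hat a$, the policy $\hat\pi$ therefore satisfies
$$J_t(x_t,h_t)\ge c(h_t,|y_t|)+w\cdot z_t+\alpha E[J_{t+1}(x_{t+1},h_{t+1})\mid z_t,h_t].$$
Multiply by $\alpha^t$, take expectations and sum. ∎

## IV. PERFORMANCE OF THE APPROXIMATE DYNAMIC PROGRAMMING

The usual analysis adds up one interpolation error per slot, as in the bound $\delta/(1-\alpha)$ of [1, Theorem 3]. It requires a resolution in every coordinate that grows with the horizon. We show instead that any policy can be imitated by a random process that almost always lies in $\mathcal Z$.

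### A. Tracking a backlog with few digits

We first remove very small backlogs.

**Lemma 3**: For every policy there is a policy with $y'_t\le(1+\rho)y_t$ and $z'_t\le(1+\rho)z_t$, all of whose transmissions and backlogs are multiples of $\eta$.

Proof: Attribute the service in each class to its packets in arrival order. When the given policy sends an amount $q$ of a packet, send $\eta\lfloor(1+\rho)q/\eta\rfloor$ of it, or its remainder if that is smaller. If the given policy has sent $Q$ of the packet so far, our remainder is at most $1-(1+\rho)Q+T\eta\le(1+\rho)(1-Q)$. ∎

For a dyadic rational $Z>0$, let $\mathrm{res}(Z)$ be the largest integer power of 2 of which $Z$ is an integer multiple. Put $\mathrm{res}(0)=\infty$.

**Lemma 4 (Tracking)**: Fix a sample path of a policy and a class $i$. Omit the index $i$, and write $m_t=\tilde z_t$ and $\hat y_t=y_t+\frac32\rho\tilde y_t$. There are random dyadic rationals $Z_t$, generated causally from $Z_{-1}=0$, such that for all $t$:

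(i) $0\le Z_t\le z_t+\rho m_t$;

(ii) $E[Z_t\mid Z_0,\dots,Z_{t-1}]=(Z_{t-1}+\hat a_t-\hat y_t)^+$;

(iii) $E[m_t/\mathrm{res}(Z_t)]\le720/\rho^3$.

Proof: See Appendix B.

Statement (iii) says that $Z_t$ typically has $O(\log(1/\rho))$ digits, however long the system has run. Statement (i) and the service $\hat y_t$ involve no probability of failure. This matters because the energy function may be arbitrarily steep.

The construction rounds with a step proportional to the distance from the barrier $z_t+\rho m_t$, so the barrier is never crossed. Each unit of arrival or service pushes the process away from the barrier, and this drift dominates the rounding noise. Fine steps are therefore rarely needed.

### B. Bounding the cost

**Theorem 1**: Under Assumptions 1 and 2, the policy of Algorithm 1 satisfies
$$C(\hat\pi)\le C^*(1+7\rho).$$
It stores at most $64AT^4\rho^{-3}(32/\rho)^{6L}$ values per slot and channel state.

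Proof: See Appendix C.

The tracking process is used only in the analysis. Algorithm 1 is deterministic and acts on the true backlog.

## V. APPROXIMATE DYNAMIC PROGRAMMING FOR ARBITRARILY MANY PRIORITY QUEUES

For fixed $\rho$, the table in Theorem 1 has polynomial size when $L$ is logarithmic. We now reduce every instance to this case.

### A. Decomposing widely separated priorities

Put $\Gamma=1+T/\varepsilon$. Suppose that the classes form consecutive blocks, and that every weight in a block is at least $\Gamma$ times every weight in the next block. Let $u_{b,t}$ be the total arrival in slot $t$ to the blocks before $b$. Define the *decoupled cost*
$$\tilde C(\pi)=\sum_bE\sum_{t<T}\alpha^t\big[c(h_t,u_{b,t}+|y_{b,t}|)-c(h_t,u_{b,t})+w_b\cdot z_{b,t}\big],\tag{9}$$
where the subscript $b$ on a vector restricts it to block $b$.

Each term of the outer sum is an instance of the model of Section II, with channel state $(h_t,u_{b,t})$. We call it a *block problem*. Higher priorities enter it only through their current arrivals, which is the idea behind Eq. (25) of [1]. The next lemma justifies this idea, approximately, when the weights are far apart.

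**Lemma 5**: Every policy $\pi$ can be converted online into policies $\pi'$ and $\pi''$ with
$$C(\pi')\le(1+\varepsilon)\tilde C(\pi),\qquad \tilde C(\pi'')\le(1+\varepsilon)C(\pi).$$

Proof: See Appendix D.

### B. The approximation scheme

A general instance has no gaps between its weights. We create gaps by distributing the traffic over several simulated systems, each of which omits some of the classes.

Algorithm 2: Scheduling for arbitrarily many priority queues

---
**Initialize**: Round the weights up to integer powers of $1+\varepsilon$, and merge classes of equal weight. Put $K=1+\lceil1/\rho\rceil$. Let band $r$ contain the classes with weights in $[\Gamma^r,\Gamma^{r+1})$.

**For** $q=0,\dots,K-1$:

1. Form system $q$ by deleting the bands $r\equiv q\pmod K$ and giving the remaining packets size $K/(K-1)$.
2. Let its blocks be the sets of classes between consecutive deleted bands.
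3. Apply Algorithm 1 to each non-empty block problem, taking the packet size as the unit.
4. Convert the resulting policy into $\pi'$ by Lemma 5.

**In slot** $t$: feed the observed channel state and arrivals to the $K$ systems, and transmit the average of their $K$ decisions.

---

**Theorem 2 (Main result)**: Let $0<\rho\le\varepsilon\le1$. Under Assumptions 1 and 2, a deterministic algorithm computes a policy $\pi$ with
$$C(\pi)\le(1+\varepsilon)\,C^*(1+\rho).\tag{10}$$
The time needed to compute and run the policy is $n^{O(1)}(2/\rho)^{O(\Lambda)}$, where
$$\Lambda=1+\varepsilon^{-1}\min\big\{\log W,\ \rho^{-1}\log(2T/\varepsilon)\big\}.$$
In particular, for $\rho=\varepsilon$ the time is
$$n^{O(1)}\,(2T/\varepsilon)^{O(\varepsilon^{-2}\log(2/\varepsilon))}$$
for every number of classes and all weights.

Proof: See Appendix E.

The extra traffic in (10) can be exchanged for a slightly faster transmitter. For common energy functions it can be removed.

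**Corollary**: A policy of cost at most $(1+O(\varepsilon))C^*$ can be computed in each of the following cases.

(i) The function $c$ is arbitrary, and our transmitter pays $c(h,y/(1+\varepsilon))$ for rate $y$. The time is polynomial for fixed $\varepsilon$.

(ii) For some $\beta\ge1$, $c(h,\kappa y)\le\kappa^\beta c(h,y)$ for all $\kappa\ge1$. No speed-up is used, and the time is polynomial for fixed $\varepsilon$ and $\beta$.

(iii) The cost is $c(h,y)=(2^y-1)/\gamma(h)$, as in [1]. No speed-up is used, and the time is
$$n^{O(1)}(2W)^{O(\varepsilon^{-1}\log((2+r_{\max})/\varepsilon))}.$$
Here $r_{\max}\ge0$ bounds the rates at which the marginal energy is at most $w_1\sum_{t<T}\alpha^t$.

Proof: See Appendix E.

## VI. EXTENSIONS

### A. Several users

Suppose that there are $U$ users, each with its own priority classes. The energy $c(h,r_1,\dots,r_U)$ depends on their total rates. It is non-decreasing, vanishes at zero, and is given as a maximum of affine functions. Let $W$ bound the ratio of the weights within each user.

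**Theorem 3**: A policy satisfying (10) can be computed in time $\big(n(2/\rho)^{1+\varepsilon^{-1}\log W}\big)^{O(U)}$.

Proof: Round and merge the weights of each user, leaving $O(1+\varepsilon^{-1}\log W)$ classes per user. Define envelopes, rounded arrivals and grids user by user, and run Algorithm 1 on the product of the grids. Lemmas 2–4 are unchanged.

In Appendix C, the rate of each user grows by a factor of at most $1+7\rho$. In (15), set to zero only the components of those users whose tracking vectors lie outside their grids, and charge only those components through $e$. Each user is charged with probability at most $\rho/T$, so the same bound follows. Rescale $\varepsilon$ and $\rho$ as in Appendix E. ∎

### B. Infinite horizon

For $\alpha<1$, Theorem 2 extends to the infinite horizon, with $T$ in the running time replaced by $\mathrm{poly}(n,\log(1/\varepsilon))/(1-\alpha)$.

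If immediate transmission always costs zero, it is optimal. Otherwise, within as many slots as there are channel states, an arrival with $c(h,|a|)>0$ occurs with probability at least $2^{-\mathrm{poly}(n)}$. In that slot every policy pays at least $\min_{y\ge0}\{c(h,y)+w_N(|a|-y)^+\}>0$. Hence $C^*\ge2^{-\mathrm{poly}(n)}$. Stopping all transmission after slot $T-1$ adds at most $w_1A\sum_{t\ge T}(t+1)\alpha^t$, which is below $\varepsilon C^*$ for $T$ as stated.

### C. Unknown statistics

The grid does not depend on the transition or arrival probabilities, and these can be estimated under any policy. Suppose that the initial law is known and that every other probability is estimated within a factor $\exp(\pm\varepsilon/((N+1)T))$. Then the probability of each sample path, and hence the cost of each policy, is correct within a factor $e^{\pm\varepsilon}$. Planning with the estimates multiplies the right side of (10) by at most $e^{2\varepsilon}$.

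If the non-zero probabilities are at least $p_{\min}$, the Chernoff bound gives this accuracy with high probability after $O((NT/\varepsilon)^2p_{\min}^{-1}\log n)$ observations of each channel state.

## VII. CONCLUSIONS

Priority queues that share a convex energy cost cannot in general be optimized one at a time, but they can be scheduled almost optimally in polynomial time. Piece-wise linear interpolation of the post-decision state-value function is sufficient, once the sample points reflect the priority order and share a budget of digits.

The result is a complexity guarantee. Its constants and exponents are large, and we make no claim about practical running time. It remains open whether the extra traffic can be removed for all convex energy functions, and whether a similar scheme exists for the average-cost criterion.

## Appendix

*Appendix A: Proof of Lemma 1*

By (4), the sequence $j_i+i$ is non-decreasing and takes values in a set of $j_+-j_-+L$ integers. There are at most $2^{j_+-j_-+2L}$ such sequences. There are $\binom{D+L}{L}\le2^{D+L}$ choices of $(d_i)$, and for each at most $2^D$ choices of $(k_i)$. Since $\eta\ge\rho/(2T)$,
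$$2^{j_+-j_-}\le16AT^22^L/\rho,\qquad 2^D\le2(T/\rho)(16/\rho)^{3L}.$$
Multiplying these bounds gives the bound on $|\mathcal Z|$.

The zero values of $g_i$ form an initial segment. The others are powers of 2 in $[\rho2^{-L-1},A]$, with $g_{i+1}\ge g_i/2$. The same count gives $(A/\rho)2^{O(L)}$ sequences $(g_i)$. When $g_i>0$, the ratio $\hat a_i/g_i$ is an integer between 0 and $4/\rho+1$. This bounds the number of values of $\hat a$.

For a prescribed value of $g_{i-1}$, prescribing $(g_i,\hat a_i)$ constrains only $a_i$. By independence, the probability of a sequence $(g_i,\hat a_i)_{i\le L}$ given $h$ is a product of $L$ one-dimensional probabilities. ∎

*Appendix B: Proof of Lemma 4*

**Construction.** Put $\delta=\rho/48$, and define
$$b_t=z_t+\rho m_t,\qquad \sigma_t=b_t-Z_t .$$
We maintain the following invariant: $Z_t=0$ if $m_t=0$, and $\sigma_t>0$ if $m_t>0$.

Consider slot $t$, and write
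$$\phi=\tilde a_t+\tilde y_t,\qquad s=\rho\phi/2,\qquad \bar Z=(Z_{t-1}+\hat a_t-\hat y_t)^+,\qquad \bar\sigma=b_t-\bar Z.$$
The envelope is linear, so $m_t=m_{t-1}+\tilde a_t-\tilde y_t$.

If $\bar Z=0$, set $Z_t=0$. If $\bar Z>0$, then (5) and the definition of $\hat y_t$ give
$$\bar\sigma\ge\sigma_{t-1}+s,\qquad |\bar Z-Z_{t-1}|\le2\phi.\tag{11}$$
In this case either $Z_{t-1}>0$ or $\phi>0$. Thus $\bar\sigma>0$, which also forces $m_t>0$. Let $G=[\delta\bar\sigma]$, and obtain $Z_t$ by rounding $\bar Z$ at random, without bias, to an adjacent multiple of $G$.

Then $Z_t\ge0$ and $|\sigma_t-\bar\sigma|\le\delta\bar\sigma$. This proves the invariant and statements (i) and (ii). Moreover $\mathrm{res}(Z_t)\ge G>\delta\bar\sigma/2$. Hence, in both cases,
$$\mathrm{res}(Z_t)\ge\delta\sigma_t/3.\tag{12}$$

**Potential.** For $m_t>0$, define
$$\Psi_t=\frac1{\sigma_t}+\frac{\delta^3}{\mathrm{res}(Z_t)},\qquad R_t=m_t\Psi_t .$$
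The second term of $\Psi_t$ pays for the noise introduced when the rounding step becomes coarser. By (12), $1/\sigma_t\le\Psi_t\le1.01/\sigma_t$. If $\bar Z>0$, it follows that $\Psi_t\le1.1/\bar\sigma$.

We will show that $ER_t\le5/\rho^2$. This implies (iii), since (12) gives $m_t/\mathrm{res}(Z_t)\le3R_t/\delta=144R_t/\rho$.

If $m_{t-1}=0<m_t$, then $m_t\le\phi$. Thus $R_t\le1/\rho$ when $\bar Z=0$, and $R_t\le2.2/\rho$ when $\bar Z>0$, by (11). Both bounds are at most $5/\rho^2$.

Now assume $m_{t-1},m_t>0$. Write $m,\sigma,\Psi,R$ for the values at time $t-1$, and put $\theta=m/(m+\phi)$, which is deterministic. Let $E'$ denote expectation given the past. By induction it suffices to prove
$$E'R_t\le\theta R+(1-\theta)\,5/\rho^2.\tag{13}$$

**The case $\bar Z>0$.** Let $\zeta=Z_t-\bar Z$. We have the identity
$$\frac1{\bar\sigma-\zeta}=\frac1{\bar\sigma}+\frac{\zeta}{\bar\sigma^2}+\frac{\zeta^2}{\bar\sigma^2(\bar\sigma-\zeta)}.$$
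It gives $E'[1/\sigma_t]\le1/\bar\sigma+2E'\zeta^2/\bar\sigma^3$. We claim that
$$E'\Psi_t\le\frac1{\bar\sigma}+\frac{\delta^3}{\mathrm{res}(Z_{t-1})}+\frac{s}{2\bar\sigma^2}.\tag{14}$$

Suppose first that $Z_{t-1}$ is a multiple of $G$. By (11), $E'\zeta^2\le2\phi G$, and the probability that $Z_t\ne Z_{t-1}$ is at most $2\phi/G$. So $E'\Psi_t$ exceeds the first two terms of (14) by at most
$$\frac{4\phi G}{\bar\sigma^3}+\frac{2\phi\delta^3}{G^2}\le\frac{12\delta\phi}{\bar\sigma^2}=\frac{s}{2\bar\sigma^2}.$$

Otherwise $\mathrm{res}(Z_{t-1})\le G/2$. Since $E'\zeta^2\le G^2/4$ and $G\le\delta\bar\sigma$,
$$E'\Psi_t\le\frac1{\bar\sigma}+\frac{\delta^3}{2G}+\frac{\delta^3}{G}\le\frac1{\bar\sigma}+\frac{\delta^3}{\mathrm{res}(Z_{t-1})}.$$
This proves (14). Using $\bar\sigma\ge\sigma+s$, we obtain
$$E'\Psi_t\le\Psi-\frac{s}{2\sigma(\sigma+s)}.$$

If $s\le\sigma$, the right side is at most $\Psi-s\Psi^2/5\le(1/\Psi+s/5)^{-1}$. If $s>\sigma$, we have directly
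$$\Psi_t\le\frac{1.1}{\sigma+s}\le\frac1{\sigma+s/5}\le\frac1{1/\Psi+s/5}.$$
Since $m_t\le m+\phi$, in either case
$$E'R_t\le\Big(\frac\theta R+(1-\theta)\frac\rho{10}\Big)^{-1}\le\theta R+(1-\theta)\frac{10}\rho .$$
The last step is the inequality between harmonic and arithmetic means. As $\rho\le1/2$, (13) follows.

**The case $\bar Z=0$.** Here $R_t=m_t/b_t\le1/\rho$. Since $m\ge\theta m_t$ and $b_{t-1}\le b_t+2\phi$,
$$\theta R\ge\frac{\theta m}{b_{t-1}}\ge R_t\,\theta^2\frac{b_t}{b_t+2\phi}.$$
Also $b_t+2\phi\ge\rho(m+\phi)$, because $m_t\ge m-\phi$. Therefore
$$R_t-\theta R\le\frac1\rho\Big(1-\theta^2+\frac{2\phi}{b_t+2\phi}\Big)\le\frac{1-\theta}\rho\Big(2+\frac2\rho\Big)\le(1-\theta)\frac3{\rho^2}.$$
This proves (13) in the remaining case. ∎

*Appendix C: Proof of Theorem 1*

Take any policy, apply Lemma 3, and denote the result by $(y_t,z_t)$. Run the construction of Lemma 4 for every class with independent coins. Let $Z_t$ and $\hat y_t$ now denote the resulting vectors. By (3),
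$$|\hat y_t|\le(1+3\rho)|y_t|,\qquad w\cdot Z_t\le(1+2\rho)\,w\cdot z_t .$$

We first show that, given the entire sample path of the policy, $P(Z_t\notin\mathcal Z)\le\rho/T$. Write $m_i=\tilde z_{i,t}$. If $m_i>0$, put $j_i=\lceil\log(2m_i)\rceil$; otherwise put $j_i=j_-$. A positive $m_i$ lies in $[\eta2^{1-L},AT]$, and $m_{i+1}\ge m_i/2$. So these exponents satisfy (4).

If $Z_{i,t}=0$, put $d_i=k_i=0$. Otherwise put
$$2^{d_i}=2^{j_i}/\mathrm{res}(Z_{i,t}),\qquad k_i=Z_{i,t}/\mathrm{res}(Z_{i,t}).$$
In this case $Z_{i,t}\le(1+\rho)m_i<2^{j_i}$, so $d_i\ge0$ and $k_i<2^{d_i}$. Hence $Z_t\in\mathcal Z$ unless $\sum_id_i>D$.

Lemma 4(iii) gives $E2^{d_i}\le1+4\cdot720/\rho^3\le(16/\rho)^3$. The $d_i$ are independent given the sample path. By Markov's inequality,
$$P\Big(\sum_id_i>D\Big)\le2^{-D}(16/\rho)^{3L}\le\rho/T .$$

Next we compare $Z_t$ with the dynamic program. In (7), put all the mass on $Z$ if $Z\in\mathcal Z$. Otherwise put it on 0 and take $e=Z$. Since $V_t$ is non-decreasing,
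$$\hat V_t(Z,h)\le V_t(Z,h)+T\,(w\cdot Z)\,\mathbf 1\{Z\notin\mathcal Z\}.\tag{15}$$

Now use the decision $\hat y_t$ in (8), where the constraint $y\le x$ can be dropped. Lemma 4(ii) and Jensen's inequality give
$$EJ_t(Z_{t-1}+\hat a_t,h_t)\le Ec(h_t,|\hat y_t|)+E\hat V_t(Z_t,h_t).$$
The process $Z_t$ is causal, so (6) gives
$$EV_t(Z_t,h_t)=E\,w\cdot Z_t+\alpha EJ_{t+1}(Z_t+\hat a_{t+1},h_{t+1}).$$
Combining these two relations with (15) and summing over $t$ with weights $\alpha^t$, we get
$$EJ_0(\hat a_0,h_0)\le E\sum_{t<T}\alpha^t\Big[c\big(h_t,(1+3\rho)|y_t|\big)+(1+\rho)(1+2\rho)\,w\cdot z_t\Big].$$

Returning to the policy before Lemma 3 multiplies the rates and backlogs by at most $1+\rho$. For $\rho\le1/2$, both $(1+\rho)(1+3\rho)$ and $(1+\rho)^2(1+2\rho)$ are at most $1+7\rho$. Taking the infimum over policies, (2) and Lemma 2 complete the proof. ∎

*Appendix D: Proof of Lemma 5*

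Let $v_{b,t}$ be the total transmission of the blocks before $b$ under $\pi$, and let $S_{b,t}$ be their total post-decision backlog. By telescoping, $C(\pi)$ is the expression (9) with $v_{b,t}$ in place of $u_{b,t}$. Moreover,
$$v_{b,t}-u_{b,t}=S_{b,t-1}-S_{b,t}.$$

For $p,p',r\ge0$ and $r'=(r-(p'-p)^+)^+$, we have
$$c(h,p'+r')-c(h,p')\le c(h,p+r)-c(h,p).\tag{16}$$
If $p'\le p$, this follows from convexity. If $p'>p$ and $r'>0$, it follows from $[p',p'+r']\subset[p,p+r]$. If $r'=0$, it is trivial.

Both new policies simulate $\pi$ and permanently withhold part of what it sends.

- The policy $\pi''$ reduces the total rate of block $b$ by $(u_{b,t}-v_{b,t})^+\le S_{b,t}$, stopping at zero. By (16), its decoupled energy is at most the true energy of $\pi$.
- The policy $\pi'$ reduces it by $(v_{b,t}-u_{b,t})^+\le S_{b,t-1}$, stopping at zero. The earlier blocks now send at most $v_{b,t}$. By convexity and (16), the true energy of $\pi'$ is at most the decoupled energy of $\pi$.

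A unit withheld from block $b$ in slot $t$ costs at most $\alpha^tTw_b^{\max}$, where $w_b^{\max}$ is the largest weight in the block. A unit of class-$i$ backlog is counted in $S_{b,t}$ only for blocks $b$ after that of class $i$. For these blocks,
$$\sum_bTw_b^{\max}\le Tw_i\sum_{k\ge1}\Gamma^{-k}=\varepsilon w_i .$$
Since $\alpha^t\le\alpha^{t-1}$, the added holding cost in either case is at most $\varepsilon$ times the holding cost of $\pi$. ∎

*Appendix E: Proof of Theorem 2 and the Corollary*

**Cost.** Rounding the weights up does not decrease the cost of any policy, and it increases $C^*(\kappa)$ by a factor of at most $1+\varepsilon$. We work with the rounded weights.

Consider system $q$. By Theorem 1, the cost in each block problem is at most the optimal cost of that problem with its own traffic multiplied by $1+7\rho$. Multiplying the background load $u_{b,t}$ by $1+7\rho$ as well can only increase this optimum, because $c$ is convex. Observing the individual arrivals of other classes does not lower it, since those arrivals can be simulated from $(h_t,u_{b,t})$.

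Summing over the blocks, the decoupled cost is at most the optimal decoupled cost of system $q$ with all its traffic multiplied by $1+7\rho$. Now apply both parts of Lemma 5. Deleting classes cannot increase the optimal cost, and $K/(K-1)\le1+\rho$. Hence the true cost of the policy for system $q$ is at most
$$(1+\varepsilon)^2\,C^*\big((1+\rho)(1+7\rho)\big).$$

Each class is present in exactly $K-1$ systems, with packet size $K/(K-1)$. The real arrivals are therefore the average of the simulated arrivals. So the averaged decision is feasible, and the real backlog is the average of the simulated backlogs. By convexity, the real cost is at most the average of the $K$ costs.

For the original weights, the bound is thus $(1+\varepsilon)^3C^*((1+\rho)(1+7\rho))$. Dividing $\varepsilon$ and $\rho$ by a sufficiently large absolute constant gives (10).

**Time.** The weights in a block are distinct powers of $1+\varepsilon$, with ratio at most $\min\{(1+\varepsilon)W,\Gamma^{K-1}\}$. Hence each block has $L=O(\Lambda)$ classes. There are at most $KN$ block problems, each with at most $A+1$ times as many channel states as the original problem. The laws of the merged arrivals and of $u_{b,t}$ are obtained by convolution. By Lemma 1, the number and the dimensions of the linear programs are $n^{O(1)}(2/\rho)^{O(\Lambda)}$.

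To control the bit lengths, round each stored value upward with relative error at most $\varepsilon/T$. Lemma 2 remains valid, and the bound in Appendix C grows by a factor of at most $(1+\varepsilon/T)^T\le e^\varepsilon$, which the rescaling absorbs. The constraints of the linear programs do not involve the stored values. The binary exponents of the stored values, and the bit lengths of the simulated backlogs, therefore grow by only a polynomial amount per slot. This proves Theorem 2.

**Functions that are not piece-wise linear.** Suppose that $c$ is available through evaluations. Run the algorithm on its linear interpolant at the multiples of $(1+\rho)\eta$ in $[0,(1+\rho)AT]$, extended linearly. The interpolant is at least $c$ at all feasible rates. By Lemma 3, its optimal cost at packet size $1+\rho$ is at most $C^*((1+\rho)^2)$. So (10) holds after another rescaling.

**Corollary.** For (i), apply Theorem 2 with $\rho=\varepsilon$ to the function $c(h,y/(1+\varepsilon))$. By (2), its optimal cost at packet size $1+\varepsilon$ is at most $(1+\varepsilon)C^*$.

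For (ii), (2) gives $C^*(1+\rho)\le(1+\rho)^\beta C^*$. Take $\rho=\varepsilon/\beta$.

For (iii), cap the slope of $c(h,\cdot)$ at $w_1\sum_{t<T}\alpha^t$. This does not increase the optimal cost. A policy for the capped function yields one for the original function at no greater cost, by withholding the data sent at the capped slope. Below the cap, $y\,\partial_yc/c\le1+y\ln2$, and beyond the cap this ratio is non-increasing. The growth condition in (ii) therefore holds with $\beta=1+r_{\max}$. The time bound follows from $\Lambda\le1+\varepsilon^{-1}\log W$. ∎
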